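# Attention on Majority-Vote Data in Shallow Vision Transformers: Training Limit, Capacity, and Token Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Training is widely expected to concentrate attention on the tokens that determine the label. This paper finds where attention goes when the label is a majority vote between two patterns with vote shares $p>q$. Gradient flow trains the query, key, value and output matrices of a shallow Vision Transformer (ViT). The loss and the attention on the background both vanish, but the losing pattern is never discarded. In the limit, each voting token prefers its own pattern to the rival by the finite odds $1+1/\sqrt{pq}$, which approach **three to one** for close votes. We prove this for a linear activation, and for ReLU in an explicit regime. We also determine the largest share of attention that any weights can give to the winning pattern. Training attains this ceiling on noiseless tokens, and arbitrarily small label-independent noise can raise it. The ceiling is below one, which refutes the attention-concentration claim of Li et al. (2023).

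## 1 Introduction

Self-attention (Vaswani et al., 2017) lets each token of an input draw on all the others, and ViTs (Dosovitskiy et al., 2021) apply it to image patches. Trained attention maps are commonly read as marking the patches that decide the label. Token sparsification methods accordingly discard patches that receive little attention (Liang et al., 2022).

Li et al. (2023) gave this reading a theoretical form. In their data model, two discriminative patterns occur in the same image, and the label names the more frequent one. Tokens of the winning pattern are *label-relevant*, and those of the losing pattern are *confusion* tokens. Their Proposition 2 states that training moves nearly all attention to the former. Yet the same token is label-relevant in one image and a confusion token in another, while an attention score sees only two tokens. This raises the question:

> *When a vote decides the label, how does a trained Transformer divide its attention between the winner and the loser?*

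**Contributions**: This paper answers the question in closed form. To our knowledge, it gives the first exact limit of a jointly trained attention classifier in which the loss vanishes while attention stays divided between tokens of opposite value.

**First, we identify the limit of the attention map.** Its one free parameter maximizes the worst margin. When the number of voting tokens is fixed, the closest vote alone determines it.

**Second, we compute the exact capacity of one attention layer to favor the winner.** The bounds hold for all weights, and hence for every activation, loss and optimizer. They are sharp at finite sequence length, both with and without noise.

**Third, we show that sparsification by received attention preserves the vote.** It does so because the odds stay finite. With infinite odds, label-relevant and confusion tokens would receive equal scores.

### 1.1 Background and Related Work

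**Implicit bias of attention.** Tarzanagh et al. (2023a,b) relate training to a max-margin problem that selects one token per input. Vasudeva et al. (2024) add rates and a jointly trained head, and Sheen et al. (2024) treat separate key and query matrices. Varre et al. (2026) prove that the logistic loss drives a jointly trained value–softmax model to one-hot attention. Y. Li et al. (2024) prove a soft limit in next-token prediction with a fixed head. Appendix A compares the closest results with ours.

**Limitations of softmax.** Veličković et al. (2024) show that bounded logits disperse attention on long inputs, and Yehudai et al. (2024) study the model size needed for counting. Our ceiling allows unbounded logits and any dimension. Its noiseless case starts from the independence of irrelevant alternatives (Luce, 1959).

**Token sparsification.** Liang et al. (2022) rank tokens by the attention of a class token. Wang et al. (2024) use the whole attention graph, and observe empirically that a large group of similar tokens can dominate the ranking.

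**Notations**: We write $[M]=\{1,\dots,M\}$, and a dot denotes a time derivative. Positive constants $c,C$ may depend on the data distribution and the initial point, but not on time.

## 2 Problem Formulation and Learning Algorithm

An image $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$ has a label $y\in\{\pm1\}$. The network is

$$F(X)=\frac1L\sum_{l=1}^L a^\top\phi\big(W_OW_VX\,\mathrm{softmax}(X^\top W_K^\top W_Qx_l)\big),\tag{1}$$

where $W_K,W_Q\in\mathbb R^{m_b\times d}$, and $\phi$ is ReLU or the identity. The vector $a\in\{\pm1/\sqrt m\}^m$ is fixed and has equally many entries of each sign. With ReLU this is the model of Li et al. (2023), except that all positions share $a$.

The parameters $\psi=(W_O,W_V,W_K,W_Q)$ follow the gradient flow of $f(\psi)=\mathbb E\,e^{-yF(X)}$, in the Clarke sense for ReLU. Propositions 1 and 2 treat the empirical risk and the hinge loss.

We write $\mathcal A(X)$ for the total attention weight on label-relevant tokens, averaged over the $L$ queries.

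## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**(P1). Attention balances two sources of evidence.** A query token is itself a sample of the vote, which rewards attending to its own pattern. A mixed attention row responds to the counts, which rewards attending to both patterns. Suppose all tokens vote, with own-pattern odds $\omega$, and put $x=(\omega-1)/(\omega+1)$. For a close vote, the two effects multiply the lead by $x$ and by $1-x^2$. Their sum is largest at $x=1/2$, that is, at $\omega=3$.

**(P2). One layer can amplify a vote only slightly.** In long sequences, the attention map magnifies a small lead by a factor of at most $5/4$ without noise, and at most $1+1/e$ with noise.

**(P3). Column sums identify the winner.** A fixed query ranks the two patterns in the same order in every image. The attention *received* by a token, however, depends on how many tokens resemble it.

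### 3.2 Data Model

Let $\mu_1,\dots,\mu_M$ be orthonormal, with $M\ge3$. The patterns $\mu_1,\mu_2$ are discriminative, and the others form the *background*. The label is $+1$ if $\mu_1$ occurs more often than $\mu_2$, and $-1$ otherwise. The *mirror* of an image exchanges $\mu_1$ and $\mu_2$.

**Assumption 1.** Every token equals a pattern, every image contains every pattern, and votes are never tied. An image and its mirror are equally likely.

The distribution of the counts is otherwise arbitrary. The following quantities refer to one image.

| Symbol | Meaning |
|---|---|
| $\alpha_j$ | fraction of tokens of pattern $j$ |
| $\alpha_*,\ \alpha_\#$ | fractions of label-relevant and confusion tokens |
| $\rho=\alpha_*+\alpha_\#$ | fraction of voting tokens |
| $p=\alpha_*/\rho,\ q=\alpha_\#/\rho$ | vote shares |
| $s=p-q$ | lead of the winner |

### 3.3 Formal Theoretical Results

**Assumption 2.** At time $0$, each of the families $\{W_V\mu_j\}$, $\{W_K\mu_j\}$, $\{W_Q\mu_j\}$ is orthonormal, and $W_K\mu_j=W_Q\mu_j$ for $j=1,2$. Moreover, $W_O=\xi\,a\,(W_V\mu_1-W_V\mu_2)^\top$ for some $\xi\ge0$.

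The first part is the initialization of Li et al. (2023) with zero error. The second allows $W_O=0$, or any multiple of the first gradient step from zero with all gates open.

Define the *attention kernel* $K$ by $K_{ji}\propto\exp(\mu_i^\top W_K^\top W_Q\mu_j)$, with rows summing to one. A query of pattern $j$ gives pattern $i$ a total weight proportional to $K_{ji}\alpha_i$. Let $K_\omega$ be the kernel with rows proportional to

$$(\omega,1,0,\dots,0),\qquad(1,\omega,0,\dots,0),\qquad(1,1,0,\dots,0)\ \text{ for }j\ge3.$$

Under $K_\omega$, we have $\mathcal A(X)=(1+\Gamma_X(\omega))/2$, where

$$\Gamma_X(\omega)=s\left[1+\frac{2\rho\,pq\,(\omega-1)}{\omega+pq\,(\omega-1)^2}\right].\tag{2}$$

On $[1,\infty)$, this function increases up to $\omega_X=1+1/\sqrt{pq}$ and then decreases.

**Theorem 1 (Limit of the attention map).** *Let $\phi$ be the identity, and let Assumptions 1 and 2 hold. Then $f\to0$ and $K(t)\to K_{\omega_\infty}$, where $\omega_\infty\in(3,\infty)$ is the unique maximizer of $\min_X\Gamma_X(\omega)$ over $\omega\ge1$. The minimum is over the support of the data.*

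*(a) If all images have the same $\rho$, then $\omega_\infty=1+1/\sqrt{pq}$, evaluated at the closest vote.*

*(b) In general, if the smallest lead $s_{\min}$ is below $4/5$, then $\omega_\infty\le1+2(1-25s_{\min}^2/16)^{-1/2}$. Hence $\omega_\infty\to3$ as $s_{\min}\to0$.*

**Theorem 2 (The same limit with ReLU).** *Let $\phi$ be ReLU, and let Assumptions 1 and 2 hold with $\xi>0$. Suppose that all images have the same $\alpha_*,\alpha_\#$, that the background patterns are equally frequent in each image, and that their initial queries are orthogonal to all initial keys. If*

$$\frac{\alpha_*}{\alpha_\#}<e\,\frac{1-\rho}{2-\rho}\tag{3}$$

*and $M\ge M_0(\alpha_*,\alpha_\#)$, then the flow is unique, $f\to0$, and $K(t)\to K_{1+1/\sqrt{pq}}$.*

The next theorem assumes nothing about training or about the layers after the softmax.

**Theorem 3 (Capacity of one attention layer).** *Fix $n_*>n_\#\ge1$ label-relevant and confusion tokens and positive background counts. Let the label be uniform.*

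*(a) For noiseless tokens and $m_b\ge M$,*

$$\sup_{W_K,W_Q}\mathbb E\,\mathcal A=p+\rho\,pq\,\frac{\sqrt p-\sqrt q}{\sqrt p+\sqrt q}.\tag{4}$$

*A sequence of weights approaches the supremum if and only if $K\to K_{1+1/\sqrt{pq}}$.*

*(b) Let $n_\#\ge2$. Draw the tokens independently, with each token of pattern $j$ following an arbitrary law $\mathcal P_j$ that does not depend on the label. Then all weights satisfy*

$$\mathbb E\,\mathcal A\le p+\frac{n_*n_\#(n_*-n_\#)}{L(n_*-1)(n_*+n_\#-1)}\left(\frac{n_\#-1}{n_*-1}\right)^{\frac{n_\#-1}{n_*-n_\#}}.\tag{5}$$

*If $d,m_b\ge4M$, then for every $\tau>0$ there are laws $\mathcal P_j$ on unit vectors within $\tau$ of $\mu_j$ for which (5) is the supremum.*

**Remark 1 (Amplification).** Both ceilings are below $p+\alpha_\#<1$. As $L\to\infty$ with fixed fractions, (5) tends to $p+\rho qs(q/p)^{q/s}$. As $s\to0$, the largest amplification $(2\mathbb E\mathcal A-1)/s$ therefore tends to $1+\rho/4$ without noise, and to $1+\rho/e$ with noise. For fixed counts, the flows of Theorems 1 and 2 attain (4) in the limit.

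**Remark 2 (Token sparsification).** Under $K_\omega$ with $1<\omega<\infty$, we have $s<\Gamma_X<1$. The column sums of the attention map at label-relevant, confusion and background tokens are thus ordered as

$$\frac{1+\Gamma_X}{2\alpha_*}>\frac{1-\Gamma_X}{2\alpha_\#}>0,$$

with $1/\rho$ between the first two. After enough training, keeping the $k$ largest column sums preserves the label for **every** $k\ge1$. At $\omega=\infty$, the first two sums are equal.

A class token behaves differently. If it strictly prefers $\mu_1$ to $\mu_2$, and both to the background, then keeping its top $k<2n_\#$ tokens reverses the vote whenever $y=-1$.

Two propositions bring Theorem 1 closer to the training setup of Li et al. (2023).

**Proposition 1 (Finite samples and an imperfect initial model).** *Take the setting of Theorem 1(a) with $\xi=0$, and let $\varepsilon>0$. There are $\delta>0$ and $N_0$ such that the following holds with probability at least $0.99$ over $N\ge N_0$ samples. Perturb the initial $W_V,W_K,W_Q$ by at most $\delta$, and take any initial $W_O$ with $\|W_O^\top a\|\le\delta$. Then gradient flow on the empirical risk eventually has zero test error, and $\limsup_t\|K(t)-K_{\omega_\infty}\|\le\varepsilon$.*

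**Proposition 2 (Hinge loss).** *In the setting of Theorem 1, suppose all images have the same counts up to mirroring. Run gradient flow on the hinge loss until it reaches zero. As $s\to0$ with the background fractions fixed, the final kernel tends to $K_3$.*

**Proof idea sketch**: Mirror symmetry splits the attention parameters into one scalar, which sets $\omega$, and a family of vectors, which sets the attention on the background. The vectors follow a linear system with nonnegative coefficients. We show that they align and grow, which removes the background. The closest votes then dominate the loss and move $\omega$ to $\omega_\infty$.

**Technical novelty**: The background logits need not move monotonically, because keys and queries are trained separately. We control them by a contraction argument in the spirit of Birkhoff (1957). For Theorem 3(b), we encode arbitrary scores and noise as one monotone curve in the unit square. We then optimize the curve by Green's theorem, a method from optimal control (Miele, 1962).

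## 4 Numerical Examples

The table evaluates our formulas; no training experiments were run. Its first two rows use fractions from the synthetic experiments of Li et al. (2023), and its third row satisfies (3).

| $(\alpha_*,\alpha_\#)$ | $p$ | limiting odds | limit of $\mathcal A$ | noisy ceiling, $L\to\infty$ |
|---|---|---|---|---|
| $(0.5,\,0.05)$ | 0.9091 | 4.479 | 0.9327 | 0.9408 |
| $(0.3,\,0.2)$ | 0.6000 | 3.041 | 0.6121 | 0.6178 |
| $(0.055,\,0.045)$ | 0.5500 | 3.010 | 0.5512 | 0.5518 |

Their plot of attention concentration uses the first row. There, removing the background alone already gives $\mathcal A>0.9$.

## 5 Conclusion

In the settings analyzed here, a shallow ViT learns to ignore the background and keeps attending to both sides of the vote. Its limiting odds are explicit. For fixed counts, they give the winner as much attention as any noiseless attention layer can.

Our convergence results concern gradient flow on noiseless tokens. We do not determine the limit for ReLU outside the regime of Theorem 2, in particular from a Gaussian $W_O$, and it may be different there. Whether training can exploit noise to approach (5) is also open.

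---

**Appendix A compares the closest works, and Appendix B reduces the dynamics. Appendix C states the key lemma and proves Theorems 1 and 3 and both propositions. Appendix D proves that lemma, and Appendix E proves Theorem 2.**

## A Comparison with Related Works

### A.1 Comparison with Li et al. (2023)

Their Proposition 2 asserts that every query, in every training image, eventually gives weight $1-\eta^C$ to label-relevant tokens. Here $\eta$ is the step size and $C$ is large.

Their hypotheses allow noiseless tokens, an exact initial model, and fixed fractions $(\alpha_*,\alpha_\#)=(0.3,0.2)$. Up to token order, the training set then consists of one image and its mirror. By (4), the average weight over these two images is below $0.613$ for all parameters. The proposition is therefore false as stated for small step sizes. This argument does not contradict their conclusion that the test error reaches zero.

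### A.2 Comparison with Tarzanagh et al. (2023b) and Y. Li et al. (2024)

Tarzanagh et al. prove hard selection for a linear head under separability conditions on the tokens. They also propose, with numerical support, that nonlinear heads add a finite component to the attention weights. Y. Li et al. prove such a decomposition for next-token prediction. Their head is fixed, their keys and queries are merged, and their finite component minimizes a convex limiting loss.

Here all four matrices are trained, the problem is nonconvex, and the limiting loss is zero for every $\omega\ge1$. The margin selects the finite component, and it does so even with a linear head.

## B Preliminaries

The flow exists for all time because $\int\|\dot\psi\|^2dt\le f(\psi(0))$. Under Assumption 2, the rows of $W_O$ and the vectors $W_V\mu_j$ stay in the span of the initial value vectors. We may thus take $\mu_j=e_j\in\mathbb R^M$ and $W_V(0)=I$. Write $r_j=W_Q\mu_j$ and $k_j=W_K\mu_j$.

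**Symmetry.** Let $\Pi$ exchange $e_1,e_2$, and let $\Pi'$ be the reflection exchanging $k_1(0),k_2(0)$. For any permutation matrix $\Sigma$ with $\Sigma a=-a$, the isometry

$$\psi\mapsto(\Sigma W_O\Pi,\ \Pi W_V\Pi,\ \Pi'W_K\Pi,\ \Pi'W_Q\Pi)$$

turns $F(X)$ into $-F(\Pi X)$. It preserves $f$ and $\psi(0)$, so it fixes the trajectory as long as the flow is unique. It therefore suffices to consider images with $y=1$.

With $e_-=(e_1-e_2)/\sqrt2$, the symmetry gives

$$W_O=\beta\,ae_-^\top+m^{-1/2}\mathbf 1w^\top\quad(w\perp e_-),\qquad W_V=v\oplus V\ \text{ on }\ \mathbb Re_-\oplus e_-^\perp.$$

The coordinates $(\beta,w,v,V)$ are orthonormal and start at $(\sqrt2\xi,0,1,I)$. Put $b=\beta v/\sqrt2$.

Write $r_{1,2}=r_0\pm r_-$ and $k_{1,2}=k_0\pm k_-$. The vectors $r_-,k_-$ are orthogonal to $r_j,k_j$ for $j\in\{0,3,\dots,M\}$. For such $j$ and for $i\ge3$, define

$$\theta=\langle r_-,k_-\rangle,\qquad u=e^\theta,\qquad\omega=u^2,$$

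$$h_i=k_0-k_i,\qquad\Delta_{ji}=\langle r_j,h_i\rangle,\qquad D_j=\rho^{-1}\sum_{i\ge3}\alpha_ie^{-\Delta_{ji}}.$$

Then $K\to K_{\omega_\infty}$ exactly when $\omega\to\omega_\infty$ and all $\Delta_{ji}\to\infty$.

**Reduced flow.** Let $g_{ji}=-\partial f/\partial\Delta_{ji}$, $g_j=\sum_ig_{ji}$ and $\Theta=-\partial f/\partial\theta$. We have $\dot r_-=\Theta k_-/2$ and $\dot k_-=\Theta r_-/2$, so $r_-=k_-$ at all times. With $\eta_0=1/2$ and $\eta_j=1$ for $j\ge3$,

$$\dot\theta=\Theta\theta,\quad\theta(0)=\tfrac12,\qquad\dot r_j=\eta_j\sum_ig_{ji}h_i,\qquad\dot h_i=\sum_j\big(g_{ji}+\tfrac12g_j\big)r_j.\tag{6}$$

**The margin.** Queries of patterns $1$, $2$ and $j\ge3$ divide their attention among $\mu_1$, $\mu_2$ and the background in the proportions

$$(up,\ q/u,\ D_0),\qquad(p/u,\ uq,\ D_0),\qquad(p,\ q,\ D_j).$$

Let $z_j$ be the attention of query $j\in[M]$ on $\mu_1$ minus its attention on $\mu_2$. Put $\gamma=\sum_j\alpha_jz_j$ and $\kappa=pq$. Adding the first two terms over a common denominator gives

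$$\gamma=s\Big[\rho H(\theta,D_0)+\sum_{j\ge3}\frac{\alpha_j}{1+D_j}\Big],\qquad H(\theta,D)=\frac{P+uD}{Z},\tag{7}$$

$$P=1+\kappa(\omega-1/\omega),\qquad S=1+\kappa(\omega-1)^2/\omega,\qquad Z=S+(u+1/u)D+D^2.$$

Setting all $D_j=0$ yields (2).

**Lemma 1.** *Let $0<\kappa\le1/4$ and $\theta,D\ge0$.*

*(a) We have $0<-\partial_DH\le C$. For bounded $\theta$, also $-\partial_DH\ge c/(1+D)^2$.*

*(b) If $\omega<3$, then $\partial_\theta H>0$. If $\omega\ge1+\kappa^{-1/2}$, then $\partial_\theta H\le-3D\,\partial_DH$.*

*(c) As $D\to0$, we have $H\to P/S$ and $\omega\,\partial_\theta H\to4\kappa(1-\kappa(\omega-1)^2)/S^2$, uniformly in $\theta$.*

**Proof:** Differentiation gives

$$-Z^2\partial_DH=u(P-S)+P/u+2PD+uD^2,$$

$$Z^2\partial_\theta H=\frac{4\kappa}\omega\big(1-\kappa(\omega-1)^2\big)+\Big(P+6\kappa+\frac{2\kappa}\omega\Big)\frac Du+\Big(2P+\frac{4\kappa}\omega\Big)D^2+uD^3.$$

We also have $\max(1,\kappa\omega)\le S\le P\le2\omega$ and $Z\ge\max(S,uD,D^2)$. These bounds give (a) and (c). The coefficients of $D/u$ and $D^2$ in the second identity lie in $(0,3P]$, which gives (b). ∎

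## C Proof of the Main Theorems and Propositions

**Lemma 2 (Training dynamics).** *In the setting of Theorem 1, the following claims hold.*

**Claim 1.** *The slope $b$ is nondecreasing and is positive for $t>0$. Moreover, $\int_0^\infty f\,dt=\infty$ and $\omega(t)\ge e$.*

**Claim 2.** *All $\Delta_{ji}\to\infty$, $b\to\infty$, and $f\to0$.*

**Claim 3.** *We have $\omega(t)\to\omega_\infty$.*

**Proof of Theorem 1:** By Lemma 1(c), $\Gamma_X'$ has the sign of $\omega_X-\omega$. A minimum of finitely many such functions has a unique maximizer, which lies between the smallest and largest $\omega_X$. Each $\omega_X$ exceeds $3$. Convergence follows from Lemma 2.

For (a), write $\Gamma_X=(1-\rho)s+\rho(pz_1+qz_2)$. At fixed $\omega\ge1$, both $z_1$ and $z_2$ increase with $p$, and $z_1\ge z_2$. Hence the closest vote attains the minimum for every $\omega$.

For (b), formula (2) gives $s\le\Gamma_X\le5s/4$. Images with $s>5s_{\min}/4$ thus never attain the minimum. For the others, $\omega_X=1+2/\sqrt{1-s^2}$ obeys the stated bound. ∎

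**Lemma 3.** *Let $X$ be a noiseless image with $y=1$ that contains every pattern, and let $X'$ be its mirror. For arbitrary weights, let $\pi_i,\pi_i'$ be the shares of attention received by pattern $i$ in $X,X'$. Then*

$$\max_{\mathcal S\subseteq[M]}\sum_{i\in\mathcal S}(\pi_i-\pi_i')\le\Gamma_X(\omega_X).$$

*If a sequence of weights approaches equality, then $K\to K_{\omega_X}$.*

**Proof:** Let $A_j,A_j'$ be the attention that query $j$ pays to $\mathcal S$ in $X,X'$. Passing from $X'$ to $X$ multiplies each pattern frequency by $p/q$, $q/p$ or $1$. Therefore

$$A_j(1-A_j')\le(p/q)^2A_j'(1-A_j).\tag{8}$$

The sum over $\mathcal S$ equals

$$\rho\,[pA_1-qA_1']+\rho\,[p(1-A_2')-q(1-A_2)]-\rho s+\sum_{j\ge3}\alpha_j[A_j-A_j'].$$

The pair $(1-A_2',1-A_2)$ also satisfies (8). Each bracket increases in its first argument, so it is largest on the curve

$$(A,A')=\Big(\frac{xp}{xp+q},\frac{xq}{xq+p}\Big),\qquad0\le x\le\infty.$$

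Along this curve, the derivative of $pA-qA'$ has the sign of $\sqrt p\,(xq+p)-\sqrt q\,(xp+q)$. Its unique maximizer is thus $x=\omega_X$. Likewise, the unique maximizer of $A-A'$ is $x=1$. The kernel $K_{\omega_X}$ with $\mathcal S=\{1\}$ attains all these maxima at once, and its value is $\Gamma_X(\omega_X)$.

Now suppose equality is approached, and pass to a subsequence with $\mathcal S$ fixed. Each pair converges to its maximizer, which is interior and makes (8) an equality. The odds ratio in (8) is a weighted mean of the frequency multipliers over $\mathcal S$, divided by such a mean over the complement. It can tend to $(p/q)^2$ only if attention within $\mathcal S$ concentrates on $\mu_1$, and attention outside $\mathcal S$ concentrates on $\mu_2$. The maximizing values of $x$ then give $K\to K_{\omega_X}$. ∎

**Proof of Theorem 3(a):** By Lemma 3,

$$2\,\mathbb E\mathcal A=\pi_1+\pi_2'\le1+\pi_1-\pi_1'\le1+\Gamma_X(\omega_X),$$

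and equality is approached exactly when $K\to K_{\omega_X}$. Such weights exist because $m_b\ge M$. Substituting $\Gamma_X(\omega_X)=s+2\rho pq\,s/(\sqrt p+\sqrt q)^2$ gives (4). ∎

**Proof of Theorem 3(b):** Write $n=n_*$ and $k=n_\#$. By the Gumbel-max identity, a softmax weight is the probability that a key has the top score after independent standard Gumbel variables are added to all scores. Say that a query *errs* if its top key is not label-relevant.

*Reduction to a curve.* Fix the value of a query of pattern $1$. If $y=1$, there are $n$ queries of this pattern, and each sees $n-1$ other tokens of pattern $1$ and $k$ of pattern $2$. If $y=-1$, these three numbers are $k$, $k-1$ and $n$. We bound

$$\mathcal E=n\Pr(\text{error}\mid y=1)+k\Pr(\text{error}\mid y=-1).$$

Let $G_1,G_2$ be the continuous distribution functions of the perturbed scores of the two patterns. Condition on the largest perturbed score $T$ among the query itself and the background, whose law does not depend on $y$. Dropping the errors in which $y=1$ and a background key wins, we obtain

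$$\mathcal E\ge\int_T^\infty\big[nG_1^{n-1}\,d(G_2^k)+kG_2^n\,d(G_1^{k-1})\big]+kG_1(T)^{k-1}G_2(T)^n.$$

The right side is the integral of $nx_1^{n-1}d(x_2^k)+kx_2^n\,d(x_1^{k-1})$ along a monotone curve from $(0,0)$ to $(1,1)$. This curve runs straight to $(0,G_2(T))$, then straight to $(G_1(T),G_2(T))$, and then follows $(G_1,G_2)$.

*The best curve.* The integral along the left and top sides of the square is $k$. By Green's theorem, the integral along our curve is $k$ plus the integral of

$$nk\,x_1^{k-2}x_2^{k-1}\big[(n-1)x_1^{n-k}-(k-1)x_2^{n-k}\big]$$

over the region to its left. This density is negative exactly where $x_1<x_*x_2$, with $x_*=((k-1)/(n-1))^{1/(n-k)}$. Integrating over that triangle gives

$$\mathcal E\ge k-\mathcal G,\qquad\mathcal G=\frac{nk(n-k)\,x_*^{k-1}}{(n-1)(n+k-1)}.$$

Queries of pattern $2$ obey the same bound.

For a background query, apply the argument to $x_1^n\,d(x_2^k)+x_2^n\,d(x_1^k)$. The two sides of the square contribute $1$, and the density is $nk(x_1x_2)^{k-1}(x_1^{n-k}-x_2^{n-k})$. The diagonal is therefore optimal, and the two error probabilities sum to at least $1-s=2q$. Averaging over queries and labels gives

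$$1-\mathbb E\mathcal A\ge\frac{k-\mathcal G+(L-n-k)q}L=q-\frac{\mathcal G}L,$$

which is (5).

*Sharpness.* Choose $U_j\in\mathbb R^{d\times3}$ whose columns, together with the patterns, form an orthonormal family. Let a token of pattern $j$ be $\mu_j\cos\varphi+U_j\zeta\sin\varphi$, where $\varphi>0$ is small and $\zeta$ is uniform on the unit sphere of $\mathbb R^3$. For any $\Lambda>0$, the score

$$\Lambda\,(K_{1/x_*})_{ji}\,(1-\langle\zeta,\zeta'\rangle)$$

between a query $(j,\zeta)$ and a key $(i,\zeta')$ is a bilinear form of rank at most $4M$.

The query itself and all background keys score $0$. For every other key, $1-\langle\zeta,\zeta'\rangle$ is uniform on $[0,2]$, independently given $\zeta$. As $\Lambda\to\infty$, softmax selects the top score, and no error is dropped above. A discriminative query traces $x_1=x_*x_2$ and then $x_2=1$, while a background query traces the diagonal. These are the optimal curves. ∎

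**Proof of Proposition 1:** We use the smoothed margin of Lyu and Li (2020). The output depends on $W_O$ only through $o=W_O^\top a$, which follows gradient flow because $\|a\|=1$.

Let $\hat f$ be the empirical risk, and let $p_0$ be half the smallest probability of a count vector. For large $N$, with probability at least $0.99$, all empirical frequencies exceed $p_0$ and are as close to their means as we wish. Every image then has $yF\ge\log(p_0/\hat f)$. Put

$$Q=\tfrac12(\|o\|^2+\|W_V\|_F^2),\qquad\tilde\gamma=\log(p_0/\hat f)/Q.$$

Since $F$ is bilinear in $(o,W_V)$, we have $\dot Q\ge2\hat f\log(p_0/\hat f)$. Cauchy–Schwarz gives $-d\hat f/dt\ge\dot Q^2/(2Q)$. Together, these show that $\tilde\gamma$ is nondecreasing once it is positive.

Let $X$ be a closest vote with $y=1$, and put $\Gamma=\Gamma_X(\omega_X)$. On the unperturbed population flow, $v^2-\beta^2$ and $V$ are constant, so Lemma 2 gives $\tilde\gamma\to\Gamma/\sqrt2$. Fix a small $\varepsilon'>0$ and a time at which $\tilde\gamma>\Gamma/\sqrt2-\varepsilon'$. By continuous dependence, the perturbed flow satisfies this inequality at that time if $\delta$ is small and $N$ is large. It then satisfies it at all later times, so all margins stay positive.

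Adding the margins of $X$ and its mirror, and using $\|W_V^\top o\|\le Q$, we get $\|\pi-\pi'\|_2\ge2\tilde\gamma$. The entries of $\pi-\pi'$ sum to zero, so

$$\max_{\mathcal S}\sum_{i\in\mathcal S}(\pi_i-\pi_i')\ge\|\pi-\pi'\|_2/\sqrt2\ge\Gamma-\sqrt2\,\varepsilon'.$$

Lemma 3 completes the proof when $\varepsilon'$ is small enough. ∎

**Proof of Proposition 2:** Until $b\gamma=1$, the flow is gradient ascent on $b\gamma$. After rescaling time, it is gradient ascent on $b\bar\gamma$, where $\bar\gamma=\gamma/s$. The attention parameters ascend $\bar\gamma$, so $\bar\gamma$ never decreases. Hence $b$ grows at least linearly, and the flow stops in finite time.

By (7), this system depends smoothly on $\kappa$, up to and including $\kappa=1/4$. At $\kappa=1/4$, it is a time change of the flow of $e^{-b\bar\gamma}$, to which the proof of Lemma 2 applies unchanged. So for every $\varepsilon>0$ there is a time $T$ with $\bar\gamma(T)>1+\rho/4-\varepsilon$.

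For small $s$, the same inequality holds by continuity, and the flow has not stopped by time $T$. The inequality thus holds at the stopping time. Now $H(\theta,D)\le P/S\le5/4$, and $H$ approaches $5/4$ only if $\omega\to3$ and $D\to0$. Letting $\varepsilon\to0$ in (7) gives $\omega\to3$ and all $D_j\to0$. ∎

## D Proof of Lemma 2

Here $yF=b\gamma$. Let $\widetilde{\mathbb E}$ denote the average over images reweighted by $e^{-b\gamma}$. Then

$$g_{ji}=fb\,\widetilde{\mathbb E}\,\frac{\partial\gamma}{\partial\Delta_{ji}},\qquad\Theta=fb\,\widetilde{\mathbb E}\,\partial_\theta\gamma,\qquad(\dot\beta,\dot v)=\frac{f\,\widetilde{\mathbb E}\gamma}{\sqrt2}\,(v,\beta).$$

### D.1 Proof of Claim 1

Since $0<\gamma\le1$, both $\beta$ and $v$ increase, and $\frac d{dt}\log(\beta+v)\le f$. If $\int f$ were finite, then $b$ would be bounded. But then $f\ge e^{-b}$ would be bounded below, a contradiction. Finally, (6) and Lemma 1(b) keep $\omega\ge e$. ∎

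### D.2 Proof of Claim 2

Regard the $g_{ji}(t)$ as given functions; they are positive for $t>0$. The components of $(r_j,h_i)$ along any fixed direction solve the scalar version of the linear system in (6). We call them the *query* and *key* coordinates of that solution. The system preserves coordinatewise order. In a nonnegative solution, the increments of any two key coordinates agree within a factor of $3$.

Let $U^*=(R_j,Y_i)$ be the component along the unit vector $\sqrt2\,k_0(0)$. Initially $R_0=Y_i=1/\sqrt2$, and $R_j=0$ for $j\ge3$. Put $Y=Y_3$. Then $Y/3\le Y_i\le3Y$, and

$$g_jY/6\le\dot R_j\le3g_jY.\tag{9}$$

From (6) and (9), we get $\frac d{dt}R_j^2\le\frac d{dt}\sum_iY_i^2$ and $\frac d{dt}Y^2\le9\frac d{dt}\sum_jR_j^2$. Also, $U^*(1)$ is strictly positive, so a multiple of $U^*$ dominates every unit-direction component from time $1$ on. For $t\ge1$, therefore,

$$R_j\le CY,\qquad Y^2\le1+9\sum_jR_j^2,\qquad\|r_j\|\le CR_j,\qquad\|h_i\|\le CY.\tag{10}$$

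**Step 1: $\int g_j\,dt=\infty$ for every $j$.** Suppose that this integral is finite for some $j$. If $j=0$, then $\theta$ is bounded, since Lemma 1(b) gives $\frac d{dt}\log\theta\le3g_0$ whenever $\omega\ge\max_X\omega_X$. For any $j$, formula (7) and Lemma 1(a) then give

$$g_j\ge c\,fb\,\exp\big(-\max_i|\Delta_{ji}|\big).$$

By (9), $R_j\le C_\varepsilon+\varepsilon Y$ for every $\varepsilon>0$. By (10), also $|\Delta_{ji}|\le C_\varepsilon+\varepsilon Y^2$ for every $\varepsilon>0$. Hence

$$\int fb\,e^{-\varepsilon Y^2}dt<\infty\qquad\text{for every }\varepsilon>0.\tag{11}$$

Now take any query index $j'$. Formula (7) and Lemma 1(a) give $g_{j'i}\le Cfb\,e^{-\Delta_{j'i}}$. Split the next sum according to whether $\Delta_{j'i}\le2\varepsilon Y^2$, and use $\Delta e^{-\Delta}\le e^{-\Delta/2}$:

$$\frac d{dt}\|r_{j'}\|^2=2\eta_{j'}\sum_ig_{j'i}\Delta_{j'i}\le4\varepsilon Y^2g_{j'}+Cfb\,e^{-\varepsilon Y^2}.$$

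By (9), the first term is at most $24\varepsilon Y\dot R_{j'}$. Since $Y$ increases, integration yields

$$R_{j'}^2\le\|r_{j'}\|^2\le C_\varepsilon+24\varepsilon YR_{j'}\le C_\varepsilon+C\varepsilon Y^2.$$

For small $\varepsilon$, the second bound in (10) shows that $Y$ is bounded. Then (11) contradicts Claim 1.

Step 1, with (6) and (9), implies that all $R_j$ and $Y_i$ tend to infinity.

**Step 2: a comparison.** Fix $t_1\ge1$. Let $\Phi$ be the solution whose query coordinates are $0$ and whose key coordinates are $1$ at time $t_1$. We show that

$$U^*(t)\le CY(t_1)\Phi(t)\quad\text{for all large }t,\tag{12}$$

with $C$ independent of $t_1$.

Let $U^j$ be the solution that starts at time $t_1$ from the unit vector $\mathbf u_j$ of query coordinate $j$. Then $U^j-\mathbf u_j$ solves the system with a forcing that is zero in the query coordinates and at most $\frac32g_j$ in the key coordinates. This forcing is at most $\frac32g_j(t)\Phi(t)$. Variation of constants gives

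$$U^j(t)\le\mathbf u_j+\tfrac32\Big(\int_{t_1}^tg_j\Big)\Phi(t).$$

By Step 1, the integral reaches $1$ at some time. At that time, query coordinate $j$ of $\Phi$ is at least $1/2$, so $U^j\le\frac72\Phi$. This inequality persists. Since all coordinates of $U^*(t_1)$ are at most $CY(t_1)$, (12) follows by linearity.

**Step 3: alignment.** Let $U$ be the component along any fixed direction. Let $[m_-,m_+]$ be the smallest interval containing all the coordinatewise ratios $U/U^*$. By order preservation, these intervals are nested in time.

Fix $t_0\ge1$ at which $m_-<m_+$, and freeze these two values. The solutions

$$\frac{U-m_-U^*}{m_+-m_-}\qquad\text{and}\qquad\frac{m_+U^*-U}{m_+-m_-}$$

are nonnegative from $t_0$ on, and they sum to $U^*$. Choose $t_1$ with $Y(t_1)=2Y(t_0)$. In one of the two solutions, call it $\tilde U$, key coordinate $3$ has gained at least $Y(t_1)/4$ by then. All its key coordinates are therefore at least $Y(t_1)/12$ at time $t_1$.

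By (12), eventually $\tilde U\ge Y(t_1)\Phi/12\ge cU^*$. The interval has then shrunk by the factor $1-c$, where $c$ does not depend on $t_0$. Repeating the argument shrinks it to a point.

Thus all $r_j/R_j$ and $h_i/Y_i$ converge to one vector, whose component along $\sqrt2\,k_0(0)$ is $1$. It follows that $\Delta_{ji}\ge(1-o(1))R_jY_i\to\infty$. By (7), eventually $\gamma\ge c$ for all images. So $\dot\beta\ge cf$, which gives $b\to\infty$ and $f\to0$. ∎

### D.3 Proof of Claim 3

The limit of $\omega\,\partial_\theta H$ in Lemma 1(c) is at most $-c$ on $\omega\ge\max_X\omega_X+1$, for every image. By Claim 2, $\Theta<0$ on this range at all large times. Hence $\omega$ stays in a compact interval. On it, $\gamma$ and $\partial_\theta\gamma$ converge uniformly to $\Gamma_X$ and $\partial_\theta\Gamma_X$.

Let $\Gamma_\infty=\min_X\Gamma_X(\omega_\infty)$, and let $I$ be the part of the interval where $\omega\ge\omega_\infty+\varepsilon$. For some $\delta>0$, we have $\min_X\Gamma_X\le\Gamma_\infty-2\delta$ on $I$. At any $\omega\in I$, the images fall into two groups.

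- Images with $\Gamma_X(\omega)>\Gamma_\infty-\delta$ have weight $O(e^{-b\delta/2})$ under $\widetilde{\mathbb E}$.
- The others satisfy $\Gamma_X(\omega)\le\Gamma_X(\omega_\infty)-\delta$, so they are past their peak. By compactness, they have $\partial_\theta\Gamma_X\le-c$.

Therefore $\dot\theta\le-cfb$ on $I$ at all large times. Since $\int fb=\infty$, the trajectory leaves $I$ downward and cannot return. The same argument, with the signs reversed, applies to $[e,\omega_\infty-\varepsilon]$. ∎

## E Extension to ReLU: Proof of Theorem 2

**Constants.** Condition (3) says that $\sigma:=(eq-p)/(eq+p)$ exceeds $1/(3-2\rho)$. Fix $x$ strictly between these two numbers. Then $s<1/3<x<1/2$. Put $\varepsilon=2/(\rho^2(M-2))$, and take $M$ so large that

$$x(1+2\varepsilon)<\sigma,\qquad\sqrt{1+\varepsilon}<x(3-2\rho),\qquad s\sqrt{1+\varepsilon}<x.\tag{13}$$

**Further symmetries.** The background patterns are equally frequent. So $f$ is unchanged if we permute their queries, or if we permute their keys and values together. By the orthogonality hypothesis, each such map can be followed by orthogonal changes of basis in the hidden spaces that restore $\psi(0)$.

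Along a unique trajectory, $\Delta_{0i}$ is thus independent of $i$, and $\Delta_{ji}$ is independent of $i,j\ge3$. Moreover, $\boldsymbol\nu:=V^\top w$ has the form $(\nu,\nu,\nu',\dots,\nu')$.

Let $\lambda_j$ be the attention of query $j\in\{1,2,3\}$ on the background, and put $B_j=\nu(1-\lambda_j)+\nu'\lambda_j$. Neurons with output sign $\pm$ have pre-activation $(\pm bz_j+B_j)/\sqrt m$. Consider the open conditions

$$|B_1|<bz_1,\qquad|B_2|<-bz_2,\qquad B_3>-bz_3,\qquad D_0,D_3<1/\rho.\tag{14}$$

They hold at time $0$.

Under (14), no ReLU that enters $yF$ with a positive sign is at its kink. Near such a point of the full parameter space, $f$ is a convex function composed with a smooth map, so it is weakly convex. Its subgradient flow is then locally unique by Grönwall's inequality. The trajectory is therefore unique and symmetric while (14) holds. We work on this time interval, and show in Step 3 that it never ends.

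Write $D=D_0$ and $J=(D/u+D^2)/Z$, so that $\alpha_*\lambda_1-\alpha_\#\lambda_2=\rho sJ$. Evaluating the gates under (14) gives

$$2F=b\gamma+\rho s\,[\nu(1-J)+\nu'J]+(1-\rho)\min(bz_3,B_3).\tag{15}$$

A subgradient is obtained by replacing the minimum with $\chi B_3+(1-\chi)bz_3$ for some $\chi\in[0,1]$, where $\chi=0$ if $B_3>bz_3$. In particular, $0<\partial_bF\le1$, so $\beta$ and $v$ increase.

From $1-J=(S+uD)/Z$, we get $J\le D(1-J)$ and $1-J\le H$. The logarithm of $J/(1-J)$ has $D\partial_D$-derivative at least $1$, because $S\ge1$. Its $\theta$-derivative lies in $[-3,0]$, because $0\le\partial_\theta S\le2S$. Hence

$$0\le-\partial_\theta J\le3J(1-J)\le3D\,\partial_DJ.\tag{16}$$

**Step 1: monotonicity.** The gradient of $F$ in $\boldsymbol\nu$ is $\mathbf G=(G,G,G',\dots,G')$, where

$$4G=\rho s(1-J)+\chi(1-\rho)(1-\lambda_3),\qquad2(M-2)G'=\rho sJ+\chi(1-\rho)\lambda_3.$$

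Since $D_0,D_3<1/\rho$, this vector lies in the cone $\mathcal C=\{0\le G'\le\varepsilon\rho G\}$. Vectors in $\mathcal C$ satisfy $\|\mathbf G\|^2\le2(1+\varepsilon)G^2$.

The equations $\dot w=fV\mathbf G$ and $\dot V=fw\mathbf G^\top$ give

$$\dot w(t)=f(t)\Big[\mathbf G(t)+\int_0^tf(t')\langle\mathbf G(t'),\mathbf G(t)\rangle\,w(t')\,dt'\Big],$$

$$\boldsymbol\nu(t)=w(t)+\int_0^tf(t')\langle w(t'),w(t)\rangle\,\mathbf G(t')\,dt'.$$

Picard iteration in the first equation shows that $w\in\mathcal C$. The second then shows that $\boldsymbol\nu\in\mathcal C$, so $0\le\nu'\le\nu$.

By (15) and (16), each $g_j$ is now at least $-\frac12fb\,D_j\,\partial\gamma/\partial D_j>0$, and symmetry divides it equally among the $g_{ji}$. By Lemma 1(b) and (16), $\Theta>0$ for $\omega<3$, and $\Theta\le3g_0$ for $\omega\ge\omega_X$. In particular, $\omega\ge e$.

The Gram matrix of the vectors $r_j,h_i$ starts entrywise nonnegative. By (6), all its entries are nondecreasing. Thus $D_0,D_3\le(1-\rho)/\rho$.

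**Step 2: $\|\boldsymbol\nu\|<\sqrt2\,xb$.** Consider a first time of equality. There $\nu\ge xb/\sqrt{1+\varepsilon}>sb$, so $B_3>bz_3$, and $\chi=0$ nearby.

The flow conserves $VV^\top-ww^\top=I$, as in Du et al. (2018). Therefore $\|\boldsymbol\nu\|^2=\|w\|^2+\|w\|^4$. Since $\dot{\boldsymbol\nu}=f(V^\top V+\|w\|^2I)\mathbf G$, at that time

$$\tfrac d{dt}\|\boldsymbol\nu\|\le f\sqrt{1+4\|\boldsymbol\nu\|^2}\,\|\mathbf G\|\le f\sqrt{1+4b^2}\ \frac{\sqrt{1+\varepsilon}\ \rho s(1-J)}{2\sqrt2}.$$

On the other hand, $v\ge1$ gives $v^2+\beta^2\ge\sqrt{1+4b^2}$. Since $z_3\ge\rho s$, we also have

$$2\partial_bF=\rho sH+2(1-\rho)z_3\ge(3-2\rho)\,\rho s(1-J).$$

Using $\dot b=f(v^2+\beta^2)\partial_bF/2$, we obtain

$$\tfrac d{dt}\big(\sqrt2\,xb\big)\ge f\sqrt{1+4b^2}\ \frac{x(3-2\rho)\,\rho s(1-J)}{2\sqrt2}.$$

By (13), this rate is strictly larger than that of $\|\boldsymbol\nu\|$. That is impossible at a first time of equality.

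**Step 3: (14) persists.** Put $E=uq+p/u\ge2\sqrt{pq}\ge1/2$. Steps 1 and 2 give $B_j\ge0$, $\nu\le xb$ and $\nu'D\le\varepsilon\nu$. Hence

$$(E+D)B_2=\nu E+\nu'D\le x(1+2\varepsilon)bE<\sigma bE\le b(uq-p/u)=-(E+D)bz_2,$$

where the last inequality uses $\omega\ge e$. The same computation with $E=up+q/u$ gives $B_1<bz_1$. The other conditions follow from Step 1. These bounds remain strict at any finite endpoint, so (14) holds for all time.

**Step 4: convergence.** Since $F\le b$, the argument of Claim 1 gives $\int f=\infty$. Because $\langle h_i,h_{i'}\rangle\ge1/2$, we have $\dot\Delta_{ji}\ge g_j/4$.

If some $\Delta_{ji}$ were bounded, then $\int g_j$ would be finite. If $j=0$, this would also bound $\theta$. Step 1 and Lemma 1(a) would then give $g_j\ge cfb$, a contradiction. So all $D_j\to0$. As in Claim 2, $b\to\infty$, and $F\ge b\gamma/2$ gives $f\to0$.

Finally, $\omega J=O(D)$ uniformly in $\theta$ as $D\to0$, and $\nu\le xb$. By (15), (16) and Lemma 1(c),

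$$\frac{\omega\,\Theta}{fb}=\frac{2\rho s\kappa\,\big(1-\kappa(\omega-1)^2\big)}{S^2}+o(1),$$

uniformly in $\omega\ge e$. The main term has the sign of $\omega_X-\omega$, and it is bounded away from zero outside every neighborhood of $\omega_X$. Thus $\omega$ is bounded. Since $\dot\theta=\Theta\theta$ and $\int fb=\infty$, it converges to $\omega_X=1+1/\sqrt{pq}$. ∎
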